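# The Consistency of Constrained Fourier Estimates of an Elasticity Can Be Proved Without Sobolev Space Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

El Badawi, Gallant, and Souza (1982) studied the Fourier flexible form fitted, subject to bounds on its derivatives, by any method that satisfies their identification condition. Their theorem is that the estimated elasticities converge uniformly, almost surely, when the degree of the form tends to infinity by a fixed or an adaptive rule. We give a short proof that uses only calculus and the theorems of Arzelà–Ascoli and Fejér, and that asks one derivative fewer of the true function.

Four provisos missing from the original statement are made explicit. The price derivatives have a common sign, the limiting objective function is continuous, some function meets the bounds strictly, and the short formula for a firm's elasticities is used only when identification yields homogeneity. Without the first, fitted shares can be undefined. Without any one of the others, the theorem is false. The third excludes just one value of the ratio of the two bounds.

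## 1. Introduction and Main Result

Let $g(x)$ be a candidate for a consumer's indirect utility function or a firm's cost function, and let $g^*$ be the true function. The argument $x$ ranges over a region $\mathcal X\subset R^k$. Its first $N$ components are prices, divided by expenditure in the consumer's case, and the others are covariates. Write $\partial_i=\partial/\partial x_i$, $g_i=\partial_i g$, and $g_{ij}=\partial_i\partial_j g$. For $i\le N$ put

$$S=\sum_l x_lg_l,\qquad R_i=\sum_l x_lg_{il},\qquad q_i=g_i/S,$$

where sums over $l$ run from $1$ to $N$.

The cost shares are $w_i=x_iq_i$. The elasticities of substitution are

$$\sigma_{ij}=\frac{\partial_jq_i-q_j\sum_l x_l\partial_lq_i}{q_iq_j}
=\frac{Sg_{ij}}{g_ig_j}-\frac{R_i}{g_i}-\frac{R_j}{g_j}+\frac{\sum_l x_lR_l}{S}. \tag{1}$$

The second equality follows from $\partial_jq_i=g_{ij}/S-g_i(g_j+R_j)/S^2$. The compensated price, uncompensated price, and income elasticities are $w_j\sigma_{ij}$, $x_j\partial_jq_i/q_i$, and $-\sum_l x_l\partial_lq_i/q_i$.

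We write $\sigma(x|g)$ for any one of these shares or elasticities. Each depends on $g$ only through the function $q$. It is therefore unchanged when $\nabla g=(g_1,\dots,g_N)'$ is multiplied by a positive function of $x$.

A cost function is linear homogeneous in prices, so that $S=g$ and hence $R_i=0$. For such a function (1) reduces to the short formula

$$\sigma_{ij}=Sg_{ij}/(g_ig_j). \tag{2}$$

Thus (1) serves for the firm as well as the consumer.

An estimation method is specified by a sample objective function $s_n(g)$. El Badawi, Gallant, and Souza (1982), hereafter EGS,¹ assume independent, identically distributed errors, a continuous reduced form, and convergence of Cesàro sums. These sampling assumptions enter their theorem only through the following condition, so we shall not need them again.

**Identification Condition** (EGS). There is a nonrandom real valued function $\bar s(g)$, defined for every $g$ with continuous shares, that has two properties.

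(i) Suppose a family of functions is indexed by a compact metric space so that the shares and their first derivatives are jointly continuous in $x$ and the index. Then, almost surely, $s_n\to\bar s$ uniformly over the family.

(ii) If $\bar s(g)\le\bar s(g^*)$, then $\nabla g(x)=\alpha(x)\nabla g^*(x)$ on $\mathcal X$ with $\alpha(x)>0$.

Let $D^\lambda$ denote a partial derivative of order $|\lambda|$, and set

$$\|g\|_j=\max_{|\lambda|\le j}\ \sup_{x\in\mathcal X}|D^\lambda g(x)|.$$

Let $C^j$ be the complete normed space of $j$ times continuously differentiable functions on $\mathcal X$ with $\|g\|_j<\infty$. Fix $m\ge3$ and positive numbers $a$ and $b$. Call $g\in C^m$ *admissible* if $g$ or $-g$ satisfies

$$\|g\|_m\le b,\qquad \min_{i\le N}\ \inf_{x\in\mathcal X}g_i(x)\ge a. \tag{3}$$

Let $\mathcal G$ be the closure of the admissible functions in $C^{m-1}$.

**Assumption 1.** The region $\mathcal X$ is nonempty, open, and convex, its closure $\bar{\mathcal X}$ lies in the open cube $(0,2\pi)^k$, and $g^*$ is admissible.

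EGS also require bounded continuous derivatives of $g^*$ of order $m+1$. We do not.

A Fourier flexible form of degree $K$ (Gallant, 1981) is a quadratic polynomial plus a trigonometric polynomial of degree at most $K$. The proof uses two facts about these forms. A form of degree $K$ is also a form of every higher degree, and every trigonometric polynomial is a form of some degree.

The logarithmic form (Gallant, 1982) is the exponential of a Fourier form in the variables $z_i=\kappa(\ln x_i+c_i)$. The constants $\kappa>0$ and $c_i$ are chosen to put $z(\bar{\mathcal X})$ in the open cube.

Four provisos do not appear in the statement of the theorem in EGS. We note where each bears on their proof, and we show in Section 4 why each is needed.

**(A) Signs.** EGS write the second bound in (3) as $|g_i|\ge a$. We have required the $N$ derivatives to share a sign, as those of a cost or indirect utility function do. Their Lemma 2 relies on this to keep $S$ away from zero.

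**(B) Continuity.** The function $\bar s$ is continuous on $\mathcal G$ in the norm $\|\cdot\|_{m-1}$. EGS use this when they pass to the limit in their Section 3. By uniform convergence it holds whenever the $s_n$ are continuous on $\mathcal G$.

**(C) Slack.** Some $h\in C^m$ satisfies both inequalities in (3) strictly. The function $g^*$ itself may attain both bounds. This proviso is automatic if $b\ge N\pi a$, and under Assumption 1 it can fail for only one value of $b/a$.² It replaces the assertion of EGS that the truncated series for $g^*$ eventually obeys the bounds, which is not true in general.

**(D) Homogeneity.** This is needed only if a firm's elasticities are computed from (2) rather than (1). In that case $g^*$, and every $g\in\mathcal G$ with $\bar s(g)\le\bar s(g^*)$, is linear homogeneous. EGS assume homogeneity when they show that (2) is invariant.

**Theorem 1.** *Let Assumption 1, the Identification Condition, and provisos (A), (B), and (C) hold. Let the degrees $K_n$, deterministic or data dependent, tend to infinity almost surely. Let $\hat g_n$ minimize $s_n$ over the admissible Fourier forms of degree $K_n$.³ Then, for every share and every substitution, price, or income elasticity,*

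$$\lim_{n\to\infty}\ \sup_{x\in\mathcal X}|\sigma(x|\hat g_n)-\sigma(x|g^*)|=0\quad\text{almost surely.}$$

*Under (D) the same holds for elasticities computed from (2). If $g^*$ is an increasing, linear homogeneous cost function, the logarithmic form may be used in place of the Fourier form.*

The proof in EGS represents coefficient sequences as linear functionals. It obtains compactness from Alaoglu's theorem, weak derivatives, and the Sobolev imbedding theorem. For approximation it quotes Gallant (1981), which rests on the Sobolev space results of Edmunds and Moscatelli (1977).

The shortest later route known to us is that of Gallant (1987) and Gallant and Nychka (1987); see also Gallant and White (1992) and Chen (2007, Theorem 3.1). It reduces consistency to compactness, denseness, uniform convergence, and identification. Compactness comes from an imbedding theorem (Freyberger and Masten, 2016) or directly from Arzelà–Ascoli, as in Grigorian (2026). Denseness is assumed or quoted from approximation theory, and one must still show that the approximants obey the constraints. Royset and Wets (2017) work instead with slightly relaxed constraints.

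Our saving over that route lies in the approximation step. An approximant must be *bounded* through order $m$, but it need be *close* to $g^*$ only through order $m-1$. A dilation of $\mathcal X$ supplies exactly this, by the same mean value inequality that gives compactness. No extension, imbedding, or Sobolev approximation theorem is then needed, nor any general theorem on sieves.

The individual devices are old. Dilation is the classical method for star shaped domains (Maz'ya, 1985, Section 1.1), and the use of a strictly feasible point goes back to Slater (1950). Lemma 1 is standard, and Section 3 is the argument of Wald (1949) as it is commonly adapted to sieves.

## 2. Structure of the Constraint Set

Since $\mathcal X$ is convex, the mean value theorem gives, for every admissible $g$,

$$|D^\lambda g(x)-D^\lambda g(y)|\le b\sum_{i=1}^k|x_i-y_i|,\qquad |\lambda|\le m-1,\quad x,y\in\mathcal X. \tag{4}$$

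We combine this inequality with two textbook theorems.

*Arzelà–Ascoli.* A uniformly bounded sequence of functions with a common Lipschitz constant on a bounded subset of $R^k$ has a uniformly convergent subsequence.

*Fejér* (Zygmund, 1959, Ch. XVII). Let

$$\Psi_J(u)=\prod_{i=1}^k\frac1{2\pi}\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)\cos ju_i .$$

If $F$ is continuous on $R^k$ and has period $2\pi$ in each variable, then the trigonometric polynomials

$$(\Psi_J*F)(x)=\int_{[0,2\pi]^k}\Psi_J(u)F(x-u)\,du$$

converge uniformly to $F$ as $J\to\infty$.

**Lemma 1.** *Under Assumption 1, $\mathcal G$ is compact. Each map $g\mapsto\sigma(\cdot|g)$ is continuous from $\mathcal G$ into the bounded continuous functions on $\mathcal X$ with the supremum norm. The same is true of formula (2) and of the first derivatives of the shares.*

**Proof.** Take a sequence of admissible functions. By (3) and (4), Arzelà–Ascoli applies in turn to each of the finitely many derivatives of order at most $m-1$. This yields a subsequence that is Cauchy in $C^{m-1}$. Hence the closure $\mathcal G$ is compact.

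Each quantity named is a rational function of $x$ and of the first and second derivatives of $g$ at $x$. Its denominator is a product of powers of $S,g_1,\dots,g_N$. Since $m-1\ge2$, for $g\in\mathcal G$ these arguments lie in a fixed compact set: $x\in\bar{\mathcal X}$, the derivatives are at most $b$ in absolute value, and $g_1,\dots,g_N$ are all at least $a$ or all at most $-a$. No denominator vanishes on this set, because every $x_l$ is positive. So the rational function is bounded and uniformly continuous there. $\square$

**Lemma 2.** *Under Assumption 1 and (C), $g^*$ is a limit in $C^{m-1}$ of admissible trigonometric polynomials. If $g^*$ is increasing in prices and linear homogeneous, it is also a limit of admissible logarithmic forms.*

**Proof.** Changing sign if necessary, suppose that $g^*$ satisfies (3). Call a function *strict* if it satisfies both inequalities in (3) strictly. We make three approximations, each arbitrarily close and each producing a strict function.

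*Mix.* With $h$ from (C) and $0<t<1$, the function $g=(1-t)g^*+th$ is strict, and $\|g-g^*\|_m\le2bt$.

*Dilate.* Fix $x^0\in\mathcal X$. For $0<r<1$ put

$$f(x)=g(y),\qquad y=rx+(1-r)x^0.$$

This function is $m$ times continuously differentiable on the open set $U=\{x:y\in\mathcal X\}$. That set contains $\bar{\mathcal X}$ because $\mathcal X$ is open and convex. We have $D^\lambda f(x)=r^{|\lambda|}(D^\lambda g)(y)$. Hence $\|f\|_m\le\|g\|_m<b$, and for $r$ near one $\inf_{\mathcal X}f_i\ge r\inf_{\mathcal X}g_i>a$ for all $i\le N$. So $f$ is strict, and by (4)

$$\|f-g\|_{m-1}\le(1-r^{m-1})\,b+2\pi k\,(1-r)\,b,$$

which tends to zero as $r\to1$.

*Average.* Take a smooth function $\chi$ that equals one on $\bar{\mathcal X}$ and has compact support in $U\cap(0,2\pi)^k$. Extend $\chi f$ by zero to the cube, and then periodically. The result $F$ is $m$ times continuously differentiable on $R^k$ and equals $f$ on $\mathcal X$. Put $T_J=\Psi_J*F$. Differentiation under the integral gives $D^\lambda T_J=\Psi_J*D^\lambda F$ for $|\lambda|\le m$. Therefore $\|T_J-f\|_m\to0$ by Fejér's theorem. Since $f$ is strict, so is $T_J$ for large $J$. This proves the first claim.

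For the second, $g^*=\sum_l x_lg_l^*\ge a\sum_l x_l$ is bounded away from zero. So for small $t$ both $g$ and $f$ are positive. Apply the averaging step to $\ln f$, regarded as a function of $z$ on a neighborhood of $z(\bar{\mathcal X})$. By the chain rule the resulting polynomials satisfy $\|\exp(T_J\circ z)-f\|_m\to0$. Thus $\exp(T_J\circ z)$ is strict for large $J$. $\square$

## 3. Uniform Strong Consistency

**Proof of Theorem 1.** By Lemma 1, part (i) of the Identification Condition applies to $\mathcal G$, indexed by itself. Thus, with probability one, $K_n\to\infty$ and $\sup_{\mathcal G}|s_n-\bar s|\to0$. Fix such a realization and an $\epsilon>0$, and let

$$\mathcal E=\Big\{g\in\mathcal G:\ \sup_{x\in\mathcal X}|\sigma(x|g)-\sigma(x|g^*)|\ge\epsilon\Big\}.$$

We must show that $\hat g_n\notin\mathcal E$ for large $n$, and we may suppose that $\mathcal E$ is not empty.

If $g\in\mathcal G$ and $\bar s(g)\le\bar s(g^*)$, then $\sigma(\cdot|g)=\sigma(\cdot|g^*)$ by (ii). Under (D) this holds for formula (2) as well, since (2) then agrees with (1) at both $g$ and $g^*$. Hence $\bar s>\bar s(g^*)$ on $\mathcal E$. The set $\mathcal E$ is compact by Lemma 1, so by (B) there is a $\delta>0$ with

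$$\bar s\ge\bar s(g^*)+3\delta\quad\text{on }\mathcal E.$$

By Lemma 2 and (B) there is an admissible form $T$, of the kind being fitted, with $\bar s(T)<\bar s(g^*)+\delta$. For all large $n$, this one function $T$ is a form of degree $K_n$, and $|s_n-\bar s|<\delta$ on $\mathcal G$. Then

$$\bar s(\hat g_n)<s_n(\hat g_n)+\delta\le s_n(T)+\delta<\bar s(T)+2\delta<\bar s(g^*)+3\delta,$$

so $\hat g_n\notin\mathcal E$. $\square$

Proviso (C) was used only to make $g^*$ a limit of admissible forms. The proof therefore also covers any case in which (C) fails but the assertion of EGS about truncated series happens to be true.

## 4. Need for the Provisos

Nothing in this section is used in the proof above. Take $N=k=2$, $m=3$, and $a=1$. Let $\mathcal X$ be the open disc with center $(3,3)$ and radius $\sqrt2$.

Unless stated otherwise, let shares be observed without error at independent uniform points $x_t$. Let $s_n(g)$ be the sample mean of $\min\{1,|w(x_t|g)-w(x_t|g^*)|^2\}$, increased by one if $S$ has opposite signs for $g$ and $g^*$. Then (i) holds by the uniform law of large numbers, (ii) holds because the shares determine $q$, and (B) holds by Lemma 1.

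**Signs.** The form $x_1-x_2$ has $|g_i|=1$ and $\|g\|_3\le2$, yet its shares are undefined on the line $x_1=x_2$. So without (A) the minimization ranges over functions about which the Identification Condition says nothing.

**Slack.** Take $b=2$ and

$$L=6-x_1-x_2,\qquad u=\max(2-x_1,0),\qquad g^*=L+u^5/10.$$

The function $g^*$ is convex and decreasing, and it has bounded continuous derivatives through order four. On the disc $u<1/2$, and

$$-2<L<2-\tfrac12\big[(2-x_1)^2+(2-x_2)^2\big]\le2-u^2/2,$$

so $|g^*|\le2$. The only derivatives of orders one to three that are not identically zero are

$$g_1^*=-1-u^4/2,\qquad g_2^*=-1,\qquad g_{11}^*=2u^3,\qquad g_{111}^*=-6u^2.$$

Hence $g^*$ is admissible, and it also meets the smoothness requirement of EGS.

Let $f$ be an admissible Fourier form of any degree, with its sign chosen so that $f_1,f_2\le-1$. By continuity $f(2,2)\le2$ and $f(4,4)\ge-2$. Let $x$ lie in the square $(2,4)^2\subset\mathcal X$. Integrating along the segment from $(2,2)$ to $x$ gives $f(x)\le L(x)$. Integrating from $x$ to $(4,4)$ gives $f(x)\ge L(x)$. Thus $f=L$ on the square, and hence everywhere, because $f$ is real analytic.

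It follows that $\sigma_{12}(x|\hat g_n)=0$ for all $n$, whatever the data and whatever the objective function. But (1) gives

$$\sigma_{12}(x|g^*)=\frac{x_1x_2\,g^*_{11}}{(x_1g_1^*+x_2g_2^*)\,g_1^*}>0\qquad\text{when }x_1<2.$$

So the theorem is false without (C).

**Continuity.** Keep this $g^*$ but take $b=100$, so that (C) holds. Let $s_n(g)=\bar s(g)$ equal zero when $\nabla g$ is everywhere a positive multiple of $\nabla g^*$, and one otherwise. The Identification Condition holds.

No Fourier form $f$ attains the value zero. If one did, the analytic function $f_1-f_2$ would vanish on the part of the disc where $x_1>2$ but not on the part where $x_1<2$. So $\hat g_n=L$ is always a minimizer, and the theorem is false without (B).

**Homogeneity.** Return to the first objective function, and take $b=100$ and $g^*=v=x_1+x_2$. The admissible Fourier form $v+v^2$ has the same shares as $g^*$, so it minimizes $s_n$ once $K_n$ is large. Formula (2) gives $\sigma_{12}=2v/(1+2v)$ for this form and zero for $g^*$. So the conclusion for (2) is false without (D), although (1) gives the correct value.

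## Footnotes

1. All references to the statements and proofs of EGS are to the 1982 mimeograph. We make no claim about the wording of the 1983 journal version.

2. Let $\beta=\inf\{\|h\|_m:\ h\in C^m,\ h_i\ge1\text{ on }\mathcal X\text{ for all }i\le N\}$, a number that depends only on $\mathcal X$, $N$, and $m$. Taking $h=\pm g^*/a$ shows that Assumption 1 forces $b/a\ge\beta$. By rescaling $h$, (C) is equivalent to $b/a>\beta$. Taking $h=\sum_l(x_l-\pi)$ shows that $\beta<N\pi$.

3. As in EGS, the minimizer is taken as given. Lemma 2 shows that admissible forms of degree $K$ exist for all large $K$. The definition of $\hat g_n$ for finitely many $n$ does not matter.
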